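# Equivalent Kernels for Additive Spline Estimates with Many Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the equivalent kernel of each component of an additive cubic smoothing spline with $d$ random covariates, $n$ observations and a common nonrandom smoothing parameter $\lambda\ge0$. The conditional density of each covariate given the others is assumed to be Lipschitz and bounded above and below; the dependence is otherwise arbitrary. We require $n^{-1+\delta}\le\lambda^{1/4}+d/n\le n^{-\delta}$ for some $\delta>0$. This allows the fit to use a fixed fraction of the degrees of freedom, or to interpolate. The kernel is the boundary kernel of Messer (1991), but the local bandwidths solve a nonlinear system of equations. They agree asymptotically with Silverman's rule if and only if $d=o(n\lambda^{1/4})$. We obtain the weights, covariance and boundary bias with rates of approximation. When the bias is negligible and the errors have an exponential moment, we also obtain asymptotically exact simultaneous confidence bands.

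*Key words and phrases.* Additive model, spline, kernel, boundary bias, interpolation, confidence band.

## 1. Introduction

Suppose that functions $f_1,\dots,f_d$ on $[0,1]$, each with integral zero, are to be recovered from observations
$$y_i=\mu+\sum_{j=1}^d f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n,$$
where the design vectors $X_i$ are independent copies of $U=(U_1,\dots,U_d)$. The additive cubic spline estimate $(\hat\mu,\hat f_1,\dots,\hat f_d)$ minimizes
$$\frac1n\sum_{i=1}^n\Big(y_i-\mu-\sum_j g_j(X_{ij})\Big)^2+\lambda\sum_j\int_0^1g_j''(t)^2\,dt \tag{1.1}$$
over $\mu$ and functions $g_j$ with integral zero [Buja, Hastie and Tibshirani (1989)]. For $\lambda=0$ we mean the additive interpolant with the smallest total roughness.

When $d=1$ the estimate behaves like a kernel smoother with local bandwidth $(\lambda/\rho(x))^{1/4}$, where $\rho$ is the design density [Silverman (1984)]. Messer (1991) gave a kernel that is valid up to the boundary and compared the biases and covariances of the two smoothers for equally spaced data. Later refinements include Messer and Goldstein (1993), Nychka (1995) and Eggermont and LaRiccia (2006).

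In applications a spline is often one term among many, and the covariates are dependent. We ask whether such a term is still a kernel smoother, and with what bandwidth. Under bounds on the conditional densities of $U$, and for $\lambda^{1/4}+d/n$ between $n^{-1+\delta}$ and $n^{-\delta}$, we show that Messer's kernel is unchanged. The bandwidths $b_j(t)$, however, solve
$$\frac1{b_j(t)^4}=\rho_j(t)\,E\bigg[\Big(\lambda+\frac1{2\sqrt2\,n}\sum_{l=1}^d b_l(U_l)^3\Big)^{-1}\,\bigg|\,U_j=t\bigg], \tag{1.2}$$
where $\rho_j$ is the density of $U_j$. In the variance, the familiar factor $1/\rho_j(t)$ becomes $\partial b_j(t)^4/\partial\lambda$.

Three consequences follow under these conditions. The univariate rules for the bandwidth and the variance factor hold exactly when $d=o(n\lambda^{1/4})$. An additive spline that interpolates noisy data still smooths each component, with a bandwidth of order $d/n$. Finally, with dependent covariates the correction cannot in general be made by changing the value of $\lambda$ in Silverman's rule.

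Pointwise theory for kernel backfitting is due to Opsomer and Ruppert (1997) and Mammen, Linton and Nielsen (1999); Kim and Choi (2026) give simultaneous bands. Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2021) construct two-stage estimates that imitate a univariate smoother, the latter in sparse high-dimensional models. Cho and Liu (2026) treat inference for single effects in smoothing spline ANOVA. To our knowledge, none of this work describes (1.1) when the fit uses a nonvanishing fraction of the degrees of freedom. Closest to our analysis of one term is Lin, Wang, Welsh and Carroll (2004). They found for clustered data that the diagonal of the inverse working covariance enters the bandwidth. For a linear term with many controls, see Cattaneo, Jansson and Newey (2018).

That additional regressors act as an additional penalty is known from ridge regression [Hastie, Montanari, Rosset and Tibshirani (2022), Cheng and Montanari (2024), Misiakiewicz and Saeed (2024)]. Those papers obtain a scalar effective penalty under conditions that make quadratic forms in the features concentrate. Such concentration can fail here, and Remark 3 shows that the scalar description can fail with it. The system (1.2) is instead analogous to the equations for random matrices with independent entries and a variance profile [Hachem, Loubaton and Najim (2007)].

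Our method is to condition on all covariates but one. The other terms then act on the remaining spline through a fixed matrix, and at the scale of the bandwidth only the diagonal of that matrix matters. This gives the bandwidths in terms of the leverages. Summing over the terms gives the leverages in terms of the bandwidths, and the resulting system is a contraction.

Section 2 defines the kernel estimator and Section 3 states the results. The main proofs are in Section 4, and Section 5 discusses their scope.

## 2. The kernel estimator

Put $k_0=1/(2\sqrt2)$ and
$$k(t)=k_0e^{-|t|/\sqrt2}\{\cos(t/\sqrt2)+\sin(|t|/\sqrt2)\}.$$
For $s,t\ge0$ let $\kappa(s,t)=2\sqrt2\{k''(s)k''(t)+k'''(s)k'''(t)\}$, with right derivatives at zero. For $0<\beta\le1$ define
$$K_{\beta,x}(t)=\frac1\beta\Big\{k\Big(\frac{x-t}\beta\Big)+\kappa\Big(\frac x\beta,\frac t\beta\Big)+\kappa\Big(\frac{1-x}\beta,\frac{1-t}\beta\Big)\Big\}.$$
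This is the kernel (2.6) of Messer (1991), divided by the bandwidth. It satisfies
$$|K^{(q)}_{\beta,x}(t)|\le C\beta^{-1-q}e^{-|x-t|/(\sqrt2\beta)},\qquad q=0,1,2. \tag{2.1}$$

Write $J(g,h)=\int_0^1g''h''$ and $J(g)=J(g,g)$. The distribution $k^{(4)}+k$ is the unit mass at zero, and $k(0)=-k''(0)=k_0$, $k'(0)=0$, $k'''(0+)=1/2$. Each term $\kappa$ therefore solves the homogeneous equation, and cancels the second and third $t$-derivatives of the first term at its own endpoint. Integration by parts gives
$$\int K_{\beta,x}h+\beta^4J(K_{\beta,x},h)=h(x)+O\big(e^{-1/(\sqrt2\beta)}\big)\big(\|h\|_\infty+\beta\|h'\|_\infty\big) \tag{2.2}$$
for $h\in H^2[0,1]$.

For positive continuous functions $\beta=(\beta_1,\dots,\beta_d)$ put
$$D_\beta(u)=\lambda+\frac{k_0}n\sum_l\beta_l(u_l)^3 .$$
Let $(b_j)$ solve (1.2), let $D$ be the corresponding function $D_\beta$, and set
$$K_{j,x}=K_{b_j(x),x},\qquad v_j(t)=\frac{\partial}{\partial\lambda}\,b_j(t)^4 .$$

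It remains to say what the kernel is applied to. Let $X^j=(X_{1j},\dots,X_{nj})$, and let $g(X^j)$ be the vector with entries $g(X_{ij})$. Define a nonnegative definite matrix $A$ by
$$\frac1n y^TAy=\min\Big\{\frac\lambda n|z|^2+\sum_lJ(g_l):\ y=\lambda z+\mu\mathbf 1+\sum_lg_l(X^l)\Big\}. \tag{2.3}$$
For $\lambda>0$ the residual vector of (1.1) is $\lambda Ay$. Define $A_j$ in the same way with term $j$ omitted, and $A_{jl}$ with terms $j$ and $l$ omitted. All these matrices annihilate $\mathbf 1$.

The spline estimate is linear in the data, say $\hat f_j(x)=W_j(x)^Ty$. We compare its weights with
$$\tilde W_j(x)=n^{-1}b_j(x)^4A_jK_{j,x}(X^j).$$
Thus $\tilde W_j(x)^Ty$ is a kernel average of the rescaled residuals from the model that omits covariate $j$.

## 3. Assumptions and results

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert–Schmidt norms. The numbers $L\ge1$ and $\delta>0$ and the error distribution are fixed. Everything else may depend on $n$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed quantities.

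**Assumption 1.** The $X_i$ are independent copies of $U$, which has a density on $[0,1]^d$. For each $j$, the conditional density $p_j(t\mid u_{-j})$ of $U_j$ given the other coordinates lies in $[1/L,L]$ and is $L$-Lipschitz in $t$.

**Assumption 2.** The errors are i.i.d., independent of the design $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 3.** The parameter $\lambda\ge0$ is nonrandom, and $b=\lambda^{1/4}+d/n$ satisfies $n^{-1+\delta}\le b\le n^{-\delta}$.

**Assumption 4.** Each $f_j$ belongs to $C^3[0,1]$.

Assumption 1 holds, for example, when the coordinates are independent given an arbitrary latent variable, with conditional densities obeying the stated bounds. Almost surely $\mathbf 1,X^1,\dots,X^d$ are linearly independent and each $X^j$ has distinct entries, so the estimate is well defined.

Assumption 4 is used only for the bias and the bands. Put
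$$M_j=\|f_j''\|_\infty+\|f_j'''\|_\infty,\qquad M=\min\Big\{\sum_jM_j,\ \Big(b^{-1}\sum_jM_j^2\Big)^{1/2}\Big\}.$$
The linear parts of the $f_j$ are unrestricted. The relative error of our approximations is measured by
$$r=b^{1/2}+(nb)^{-1/2}\le2n^{-\delta/2}.$$
We write $Y=O_*(a)$ if $Y/(n^\gamma a)\to0$ in probability for every $\gamma>0$. If $Y$ depends on indices or on points of $[0,1]$, this refers to the supremum of $|Y|$ over all of them. The theorems are stated under Assumptions 1–4.

The first theorem describes the bandwidths.

**Theorem 3.1.** *The system (1.2) has a unique positive continuous solution. Uniformly in $j$ and $t$, we have $b_j(t)\asymp b$ and $|\partial_\lambda^q\log b_j(t)|\le Cb^{-4q}$ for $q=1,2$. The functions $\log b_j$ are $L^2$-Lipschitz, and*
$$1-\frac{\lambda}{\rho_j(t)b_j(t)^4}\asymp\frac d{nb},\qquad \rho_j(t)v_j(t)-1\asymp\frac d{nb}. \tag{3.1}$$

**Proof.** For bounded $\phi$,
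$$\rho_j(t)E[\phi(U)\mid U_j=t]=E[p_j(t\mid U_{-j})\,\phi(t,U_{-j})]. \tag{3.2}$$
On $C[0,1]^d$ with the supremum norm, define
$$F(\log\beta,\lambda)_j(t)=-\tfrac14\log\{\rho_j(t)E[1/D_\beta(U)\mid U_j=t]\}.$$
A change of size $s$ in $\log\beta$ changes $\log D_\beta$ by at most $3s$. Hence $F$ is a contraction with constant $3/4$, and its fixed point is the solution of (1.2). If all $\beta_j\equiv b$, then $D_\beta\asymp b^4$, so $F$ moves $\log\beta$ a bounded distance. It follows that $b_j\asymp b$ and $D\asymp b^4$. With $s=|\log b_j(t)-\log b_j(t')|$, (3.2) gives $4s\le L^2|t-t'|+3s$, which is the Lipschitz bound.

At the fixed point, the first two derivatives of $F$ in the variables $(\log\beta,\lambda/b^4)$ are bounded. The derivative in $\log\beta$ is a positive operator of norm at most $3/4$, and $\partial_\lambda F\asymp b^{-4}$. The implicit function theorem gives the derivative bounds, and also $\partial_\lambda\log b_j\asymp b^{-4}$.

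Let $\dot D$ be the total derivative of $D$ in $\lambda$. Then $\dot D-1\asymp d/(nb)$ and $(D-\lambda)/D\asymp d/(nb)$. Writing $E_t$ for expectation given $U_j=t$, we have
$$\frac\lambda{\rho_jb_j^4}=E_t(\lambda/D),\qquad \rho_jv_j=\frac{E_t(\dot D/D^2)}{(E_tD^{-1})^2}.$$
Now (3.1) follows from Jensen's inequality and the bound $\max D/\min D\le1+Cd/(nb)$. $\square$

The next theorem compares the weights and gives the bias.

**Theorem 3.2.** *We have*
$$|W_j(x)-\tilde W_j(x)|=O_*\big(r(nb)^{-1/2}\big), \tag{3.3}$$
*and every entry of $W_j(x)$ is $O_*(r(nb)^{-1/2})$. Moreover,*
$$E[\hat f_j(x)\mid X]-f_j(x)=2\sqrt2\,b_j(x)^2\Big\{f_j''(0)\,k''\Big(\frac x{b_j(x)}\Big)+f_j''(1)\,k''\Big(\frac{1-x}{b_j(x)}\Big)\Big\}+O_*(rMb^2). \tag{3.4}$$

The main term in (3.4) is the leading bias of the kernel $K_{j,x}$. It is the boundary bias of Rice and Rosenblatt (1983), at the new bandwidth. For the covariance we have the following.

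**Theorem 3.3.**
$$\operatorname{cov}\big(\hat f_j(x),\hat f_l(x')\mid X\big)=1_{\{j=l\}}\frac{\sigma^2}n\sqrt{v_j(x)v_j(x')}\int_0^1K_{j,x}K_{j,x'}+O_*\Big(\frac{r^{1/2}}{nb}\Big).$$

By (2.1), and (2.2) with $h=1$, we have $\int K_{j,x}^2\asymp1/b$. Thus $|W_j(x)|\asymp(nb)^{-1/2}$ for all $j$ and $x$, with probability tending to one. The errors in (3.3) and Theorem 3.3 are therefore of smaller order. Since single weights are negligible, the Lindeberg theorem shows that $\hat f_j(x)$, standardized by its conditional mean and variance, is asymptotically normal.

**Remark 1.** By (3.1), each of the univariate rules $b_j\sim(\lambda/\rho_j)^{1/4}$ and $v_j\sim1/\rho_j$ holds if and only if $d=o(n\lambda^{1/4})$.

**Remark 2.** If the marginals are uniform, then for any dependence allowed by Assumption 1 the solution of (1.2) is a constant $b_0$, with
$$b_0^4=\lambda+\frac{d}{2\sqrt2\,n}\,b_0^3,\qquad v_j=\frac4{1+3\lambda/b_0^4}.$$
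For interpolation this gives $b_0=d/(2\sqrt2n)$ and $v_j=4$, and the variance of $\hat f_j(x)$ at a fixed interior point is asymptotic to $3\sigma^2/d$. The factor 4 agrees with the prediction of Mallinar et al. (2022) for the risk of kernel interpolation when the eigenvalues decay like a fourth power.

For general marginals, take $\lambda=0$, $d\asymp n^{4/5}$ and $\sum_j M_j$ bounded. The conditional mean squared error of $\hat f_j(x)$ is then $O_P(n^{-4/5})$, uniformly in $j$ and $x$, although the fit passes through every observation.

**Remark 3.** Let $\lambda=0$. Suppose that there are two equally likely latent classes, within which the coordinates are i.i.d. with densities $q_1\equiv1$ and $q_2\not\equiv1$, where $q_2$ is fixed, positive and Lipschitz. All the $b_j$ coincide, and $\rho=(q_1+q_2)/2$.

Suppose that $b_j$ were asymptotically proportional to $\rho^{-1/4}$. By the law of large numbers, $D(U)$ would be asymptotically proportional to $m_s=\int\rho^{-3/4}q_s$ in class $s$. Then (1.2) would make $q_1/m_1+q_2/m_2$ proportional to $q_1+q_2$. This is impossible, since $m_1-m_2=2\int(\rho^{-3/4}-1)(1-\rho)>0$. So no effective value of $\lambda$ restores Silverman's rule.

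The last theorem gives a band that can be computed without knowing the design distribution. Let $S_j$ be the matrix taking $y$ to $\hat f_j(X^j)$. For a nonempty nonrandom set $\mathcal J\subset\{1,\dots,d\}$ and fixed $\alpha\in(0,1)$, put $\tau=-\log(1-\alpha)$ and
$$\hat\sigma^2=\frac{|Ay|^2}{\operatorname{tr}A^2},\qquad \hat z=\Big\{2\log\Big(\frac{2\sqrt2}{\sqrt3\,\pi\tau}\sum_{j\in\mathcal J}\operatorname{tr}S_j\Big)\Big\}^{1/2}.$$

**Theorem 3.4.** *Suppose also that $Ee^{s|\varepsilon_1|}<\infty$ for some $s>0$, and that $(\max_jM_j+rM)^2nb^5\le n^{-\delta}$. Then*
$$P\big\{|\hat f_j(x)-f_j(x)|\le\hat z\hat\sigma|W_j(x)|\ \text{ for all }j\in\mathcal J,\ x\in[0,1]\big\}\to1-\alpha .$$

## 4. Proofs of theorems

An event is *overwhelming* if the probability of its complement is smaller than every negative power of $n$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $\{|Y|\le n^\gamma a\}$ is overwhelming for every $\gamma>0$. Our bounds of this kind are uniform in the indices. Polynomially many of them therefore hold simultaneously, and they imply the corresponding $O_*$ bounds.

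Give $H=H^2[0,1]$ the norm $\|g\|_b^2=\int g^2+b^4J(g)$, and let $H_0=\{g\in H:\int g=0\}$. Write $\|g\|_1=\int|g|$. The Sobolev inequality on intervals of length $b$ gives
$$\|g\|_\infty+b\|g'\|_\infty\le Cb^{-1/2}\|g\|_b. \tag{4.1}$$
For a square matrix $Q$, let $Q^\circ$ denote $Q$ with its diagonal set to zero.

We begin with the size of the matrices defined by (2.3).

**Proposition 4.1.** *Let $B$ be any of $A,A_j,A_{jl}$. Then $n^{-1}\operatorname{tr}B\ge cb^{-4}$, and the event $\|B\|\le b^{-4}\log^7n$ is overwhelming.*

**Proof.** Since $B\ge A$, it suffices to prove the first bound for $A$. Divide $[0,1]$ into $N=\lfloor1/(4b)\rfloor$ equal cells. On each cell let $\Pi g$ be the linear Taylor polynomial of $g$ at the left endpoint. As a functional of $g''\in L^2$, the value $(g-\Pi g)(t)$ has squared norm at most $N^{-3}$. Hence the map
$$R:(g_l'')_{l\le d}\mapsto\sum_l(g_l-\Pi g_l)(X^l)$$
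has $\|R\|_F^2\le ndN^{-3}\le Cn^2b^4$. Thus $|R^*y|^2\le Cnb^4|y|^2$ on a subspace of codimension at most $n/4$.

Require also that $y$ be orthogonal to all functions of single covariates that are linear on each cell. This imposes at most $2Nd\le n/2$ further conditions. For such $y$, take the inner product of $y$ with the optimal decomposition in (2.3). The Cauchy–Schwarz inequality and $\lambda\le b^4$ give
$$|y|^2\le C|y|(nb^4)^{1/2}(n^{-1}y^TAy)^{1/2}.$$
So $A\ge cb^{-4}$ on a subspace of dimension at least $n/4$.

For the second bound, if $\lambda^{1/4}\ge d/n$ then $\|B\|\le1/\lambda\le16b^{-4}$. Otherwise $d\ge nb/2\ge n^\delta/2$. In this case take $N=\lceil(n/d)\log^2n\rceil$, and fix a nonzero smooth $\psi$ supported in $(0,1)$ with $|\psi|\le1$. Let $\Psi_l$ be the $n\times N$ matrix with entries $\psi(NX_{il}-q+1)$.

Given $X^1,\dots,X^{l-1}$, the entries of $X^l$ are independent with densities in $[1/L,L]$. Each row of $\Psi_l$ has conditional expected squared length at least $c$, while its conditional mean has squared length at most $L^2/N$. Therefore the conditional mean of $\Psi_l\Psi_l^T$ is at least $cI$.

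Also, $\|\Psi_l\|^2$ is at most the largest number of points in one of the $N$ cells. This exceeds $\Lambda=2Ld/\log^2n$ with conditional probability at most $Ne^{-c\Lambda}$. Hence $Y_l=\Psi_l\Psi_l^T1\{\|\Psi_l\|^2\le\Lambda\}$ also has conditional mean at least $cI$.

Following Ahlswede and Winter (2002), apply the Golden–Thompson inequality successively, using $e^{-Y_l/\Lambda}\le I-Y_l/(2\Lambda)$. With sums over the terms retained in $B$,
$$E\operatorname{tr}\exp\Big(-\sum_lY_l/\Lambda\Big)\le n(1-c/\Lambda)^{d-2}\le ne^{-c'\log^2n}.$$
By Markov's inequality, $\sum_l\Psi_l\Psi_l^T\ge c''dI$ on an overwhelming event. On that event each $y$ can be written as $\sum_l\Psi_la_l$ with $\sum|a_l|^2\le C|y|^2/d$. The corresponding additive interpolant has total roughness at most $CN^3|y|^2/d$. Thus $\|B\|\le CN^3n/d\le Cb^{-4}\log^6n$. $\square$

The next proposition shows why only diagonal entries matter.

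**Proposition 4.2.** *Let $T_1,\dots,T_n$ be independent with densities $p_i$ taking values in $[1/L,L]$. Let $u$ be a fixed vector and $Q$ a fixed symmetric matrix, and put $w_Q=n^{-1}\sum_iQ_{ii}p_i$. Then, simultaneously for all $g,h\in H$,*
$$|g(T)|\prec\sqrt n\,\|g\|_b,\qquad u^Tg(T)\prec|u|\big(\sqrt n\,\|g\|_1+b^{-1/2}\|g\|_b\big), \tag{4.2}$$
$$\frac1n g(T)^TQh(T)-\int gh\,w_Q\prec\|Q\|\Big(\frac{\|g\|_b\|h\|_b}{\sqrt{nb}}+\|g\|_1\|h\|_1\Big). \tag{4.3}$$
*If $Q\ge0$, then simultaneously for all $g\in H_0$,*
$$\frac1n g(T)^TQg(T)\ge\frac{\operatorname{tr}Q}{nL}\int g^2-O_\prec\Big(\frac{\|Q\|\,\|g\|_b^2}{\sqrt{nb}}\Big). \tag{4.4}$$

**Proof.** Let $\Phi:H\to\mathbb R^n$ be the map $g\mapsto g(T)$. Its rows are independent and have norm at most $Cb^{-1/2}$. Their second moment operators have norm at most $L$.

Project the rows on the span of the evaluation functionals at the multiples of $n^{-3}$. By (4.1) this changes $\Phi$ by $O(1/n)$ in norm, which is negligible below. We may thus treat $\Phi$ as a matrix of polynomial size.

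We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.6] in the following form. Let $Z_i$ be independent centered matrices of polynomial size with $\|Z_i\|\le a$. If $\sum EZ_iZ_i^T$ and $\sum EZ_i^TZ_i$ have norm at most $s^2$, then $\|\sum Z_i\|\prec s+a$.

We claim that
$$\|\Phi^TQ\Phi-E\Phi^TQ\Phi\|\prec\|Q\|\sqrt{n/b}. \tag{4.5}$$
For diagonal $Q$ this follows with $a=C\|Q\|/b$ and $s^2=C\|Q\|^2n/b$. The case $Q=I$ gives $\|\Phi\|\prec\sqrt n$.

Put $\Xi=\Phi-E\Phi$. For a fixed matrix $V$ of polynomial size with $n$ rows, the same inequality gives
$$\|\Xi^TV\|\prec\|V\|_F+b^{-1/2}\|V\|. \tag{4.6}$$
Let $\Xi'$ be an independent copy of $\Xi$. Both $E\Phi$ and $\Xi'$ have operator norm $O_\prec(\sqrt n)$ and Hilbert–Schmidt norm $O(\sqrt{n/b})$. So (4.6) bounds $\Xi^TQ^\circ E\Phi$ and $\Xi^TQ^\circ\Xi'$ by $O_\prec(\|Q\|\sqrt{n/b})$. The decoupling inequality of de la Peña and Montgomery-Smith (1995) gives
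$$P(\|\Xi^TQ^\circ\Xi\|>s)\le C\,P(C\|\Xi^TQ^\circ\Xi'\|>s).$$
This proves (4.5).

Let $m_g=Eg(T)$, so that $|m_g|\le L\sqrt n\|g\|_1$. The second part of (4.2) is (4.6) with $V=u$. Next,
$$n^{-1}E\,g(T)^TQh(T)=\int gh\,w_Q+n^{-1}m_g^TQ^\circ m_h,$$
which with (4.5) gives (4.3). Finally,
$$E\,g(T)^TQg(T)=\sum_iQ_{ii}\operatorname{var}g(T_i)+m_g^TQm_g,$$
and $\operatorname{var}g(T_i)\ge L^{-1}\int g^2$ for $g\in H_0$. This gives (4.4). $\square$

We now add a single term to a model. Fix $j$ and let $(B,B^+)$ be either $(A_j,A)$ or $(A_{jl},A_l)$. Condition on all columns other than $T=X^j$. Then $B$ is fixed, and Proposition 4.2 applies with $p_i=p_j(\cdot\mid X_{i,-j})$. Put
$$\mathcal P(g,h)=n^{-1}g(T)^TBh(T)+J(g,h),\qquad w=w_B.$$
Minimizing first over the other terms shows that the fitted $j$th term $\hat g$ satisfies
$$\mathcal P(\hat g,h)=n^{-1}h(T)^TBy\quad(h\in H_0),\qquad B^+y=B(y-\hat g(T)). \tag{4.7}$$

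By Proposition 4.1, $w\ge cb^{-4}$. On the event in that proposition, both $w$ and its Lipschitz constant are at most $Lb^{-4}\log^7n$. By (4.4), on an overwhelming event,
$$\mathcal P(g,g)\ge cb^{-4}\|g\|_b^2\qquad(g\in H_0). \tag{4.8}$$
Let $G_x\in H_0$ satisfy $\mathcal P(G_x,h)=h(x)$ for all $h\in H_0$. Then $\hat g(x)=W(x)^Ty$ with $W(x)=n^{-1}BG_x(T)$. Let $S$ be the matrix taking $y$ to $\hat g(T)$.

**Proposition 4.3.** *Put $e=r+|\beta^4w(x)-1|$. Simultaneously for $x\in[0,1]$, $h\in H$ and $b/\log^2n\le\beta\le b\log^2n$,*
$$\mathcal P(\beta^4K_{\beta,x},h)-h(x)\prec e\,b^{-1/2}\|h\|_b,\qquad \|G_x-\beta^4K_{\beta,x}\|_b\prec e\,b^{7/2}. \tag{4.9}$$
*If $u$ is a vector determined by the columns other than $X^j$, then*
$$\sup_x|W(x)^Tu|\prec r\,n^{-1/2}b^{7/2}|Bu|\prec r(nb)^{-1/2}|u|. \tag{4.10}$$
*Also $\|S\|\prec1$, $B-B^+\ge0$ and $\operatorname{tr}(B-B^+)\prec b^{-5}$.*

**Proof.** Write $K=K_{\beta,x}$. By (2.1), $\|K\|_1\le C$ and $\|K\|_b\prec b^{-1/2}$. Hence (4.3) gives
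$$\beta^4n^{-1}K(T)^TBh(T)=\int Kh\,\beta^4w+O_\prec(rb^{-1/2}\|h\|_b).$$
By (2.1), (4.1) and the Lipschitz bound on $w$, replacing $\beta^4w$ by 1 in the integral costs $O_\prec(eb^{-1/2}\|h\|_b)$. Now (2.2) gives the first part of (4.9).

The form $\mathcal P$ is unchanged when a constant is added to either argument. Take $h=G_x-\beta^4(K-\int K)$ and use (4.8) to get $\|h\|_b\prec eb^{7/2}$. Since $\beta^4\int K\prec b^4\le rb^{7/2}$, the second part follows.

The choice $\beta=w(x)^{-1/4}$ is admissible and gives $\|G_x\|_b\prec b^{7/2}$ and $\|G_x\|_1\prec rb^{7/2}$. Applying (4.2) with the vector $Bu$ gives (4.10).

Finally, $S=n^{-1}\Phi\mathcal G\Phi^TB$. Here $\mathcal G$ is the inverse of the operator of $\mathcal P$ on $H_0$, extended by zero on the constants, and $\|\mathcal G\|\le Cb^4$ by (4.8). Thus $\|S\|\prec1$. By (4.7), $B-B^+=BS=n^{-1}B\Phi\mathcal G\Phi^TB\ge0$. Its trace is at most $n^{-1}\|\mathcal G\|\|B\|^2\|\Phi\|_F^2\prec b^{-5}$. $\square$

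Let $w_j$ be the function $w$ for $B=A_j$, and put $\beta_j=w_j^{-1/4}$. The next proposition, which is the main step, shows that these random bandwidths are close to the solution of (1.2).

**Proposition 4.4.** *We have $b_j(t)^4w_j(t)=1+O_*(r)$. Moreover, for any given nonrandom $\mathcal J\ne\emptyset$,*
$$\sum_{j\in\mathcal J}\operatorname{tr}S_j=(1+O_*(r))\,k_0\sum_{j\in\mathcal J}\int_0^1\frac{dt}{b_j(t)}. \tag{4.11}$$

**Proof.** We first find the diagonal of $S_j$. Put
$$\Delta_j=\frac1n\sum_i\Big|(S_j)_{ii}-\frac{k_0}n(A_j)_{ii}\,\beta_j(X_{ij})^3\Big|.$$
Write $B=A_j$, $T=X^j$ and $K_t=K_{\beta_j(t),t}$. Then
$$(S_j)_{ii}=n^{-1}\sum_qB_{iq}G_{T_i}(T_q).$$
The functionals $g\mapsto\sum_qB_{iq}g(T_q)$ are the rows of $B\Phi$. Their average norm is at most $n^{-1/2}\|B\Phi\|_F\prec b^{-9/2}$. By (4.9), we may replace $G_{T_i}$ by $\beta_j(T_i)^4K_{T_i}$ at a cost of $O_\prec(r/(nb))$ in $\Delta_j$.

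The two remaining errors are bounded in conditional expectation given the other columns, on the event $\|B\|\le b^{-4}\log^7n$.

Consider first $Z_i=\sum_{q\ne i}B_{iq}K_{T_i}(T_q)$. Given also $T_i=t$, its variance is at most $L\|B\|^2\int K_t^2\prec b^{-9}$. Its mean is $(B^\circ m(t))_i$, where $m_q(t)=\int K_tp_q$ is bounded. Since
$$\frac1n\sum_i\int(B^\circ m(t))_i^2\,p_i(t)\,dt\le C\|B\|^2,$$
the average of $E|Z_i|$ is $O_\prec(b^{-9/2})$. The terms with $q\ne i$ therefore contribute $O_\prec(b^{1/2}/(nb))$ to $\Delta_j$ in expectation.

For the term $q=i$, note that $\beta_j(t)K_t(t)=k_0+O(e^{-\min(t,1-t)/\beta_j(t)})$ and $\beta_j\le Cb$. The error here contributes $O_\prec(b/(nb))$ in expectation. We sum over $j$ before applying Markov's inequality, and obtain
$$\sum_{j\in\mathcal J}\Delta_j=O_*\big(|\mathcal J|\,r/(nb)\big). \tag{4.12}$$

Next we add up the terms. The decomposition in (2.3) gives, for all $\lambda\ge0$,
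$$I=\lambda A+\mathbf 1a^T+\sum_jS_j,$$
where $\hat\mu=a^Ty$. Since $\lambda\|A\|\le1$ and $\|S_j\|\prec1$, we have $\sqrt n|a|\prec d$. Hence $n^{-1}\sum_i|a_i|\prec d/n\le b$. Proposition 4.3 also gives
$$n^{-1}\sum_i|(A_j)_{ii}-A_{ii}|\prec b^{-4}/(nb). \tag{4.13}$$
Take diagonal entries in the decomposition of $I$. Using (4.12) with all $j$, (4.13) and $d\le nb$, we find
$$\frac1n\sum_i|1-A_{ii}D_\beta(X_i)|=O_*(r). \tag{4.14}$$
On an overwhelming event, $D_\beta/b^4$ is bounded above and below by powers of $\log n$. The definition of $w_j$, (4.13) and (4.14) therefore give, uniformly in $j$ and $t$,
$$w_j(t)=\frac1n\sum_i\frac{p_j(t\mid X_{i,-j})}{D_\beta(X_i)}+O_*(rb^{-4}). \tag{4.15}$$

Because $\beta$ depends on the sample, we need a uniform law of large numbers to replace this average by an expectation. Let $\Lambda$ now be a sufficiently large power of $\log n$. On an overwhelming event, each $\theta_l=(\beta_l/b)^3$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, and
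$$b^{-4}D_\beta(u)=\frac\lambda{b^4}+\frac{k_0d}{nb}\cdot\frac1d\sum_l\theta_l(u_l)\ge\frac1\Lambda .$$
Write $\theta_l(t)=\theta_l(0)+\int_0^1\theta_l'(s)1\{s<t\}\,ds$. This shows that the class of all averages $d^{-1}\sum_l\theta_l(u_l)$ of such functions has Rademacher average at most $2\Lambda n^{-1/2}$, whatever the value of $d$.

The function $z\mapsto1/\max(z,1/\Lambda)$ is bounded by $\Lambda$ and is $\Lambda^2$-Lipschitz. Symmetrization, the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12] and the bounded differences inequality now bound the deviation of the average in (4.15) from its expectation by $O_\prec(n^{-1/2}b^{-4})$, uniformly over the class. A union bound over $j$ and a grid of mesh $1/n$ in $t$ makes this uniform in $j$ and $t$.

Changing the $j$th argument of $D_\beta$ to $t$ has relative effect $O_\prec(1/(nb))$. By (3.2), and with $\beta$ held fixed in the expectation, we conclude that
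$$\beta_j(t)^{-4}=(1+O_*(r))\,\rho_j(t)E[1/D_\beta(U)\mid U_j=t].$$
Thus the map $F$ in the proof of Theorem 3.1 moves $\log\beta$ by $O_*(r)$. The distance from $\log\beta$ to the fixed point is at most four times this amount. This proves the first assertion.

Finally, Hoeffding's inequality, applied conditionally on the other columns, gives
$$\frac1n\sum_i(A_j)_{ii}\beta_j(X_{ij})^3=\int w_j\beta_j^3+O_\prec(n^{-1/2}b^{-1}).$$
Since $w_j\beta_j^3=1/\beta_j$, (4.11) follows from (4.12) and the first assertion. $\square$

**Proof of Theorem 3.2.** Take $\beta=b_j(x)$ in (4.9). By Proposition 4.4, $e=O_*(r)$. Then (4.2) and $\|A_j\|\prec b^{-4}$ give (3.3). The bound on single entries is (4.10) applied to the coordinate vectors.

Put $\eta=\mu\mathbf 1+\sum_{l\ne j}f_l(X^l)$. The bias is $h(x)+W_j(x)^T\eta$, where $h(x)=W_j(x)^Tf_j(X^j)-f_j(x)$. By (4.7), $h\in H_0$ satisfies $\mathcal P(h,g)=-J(f_j,g)$ for all $g\in H$. Integration by parts and (4.1) give
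$$|J(f_j,g)|\le2M_j\|g'\|_\infty\le CM_jb^{-3/2}\|g\|_b.$$
Hence (4.8) gives
$$\|h\|_b\le CM_jb^{5/2}. \tag{4.16}$$
The first part of (4.9), with $\beta=b_j(x)$, now yields
$$h(x)=-\beta^4J(f_j,K_{j,x})+O_*(rMb^2).$$
A further integration by parts and (2.1) give
$$-\beta^4J(f_j,K_{j,x})=\beta^4\{K_{j,x}'(0)f_j''(0)-K_{j,x}'(1)f_j''(1)\}+O(M_jb^3).$$
On $[0,\infty)$ we have $k'+k'''=-\sqrt2k''$. It follows that $K'_{j,x}(0)=2\sqrt2\beta^{-2}k''(x/\beta)$, up to an exponentially small term. The other endpoint follows by reflection. This gives the main term of (3.4).

It remains to bound $W_j(x)^T\eta$. Apply (4.16) to term $l$ in the model that omits term $j$, and call the resulting function $h_l$. By (4.7), $A_jf_l(X^l)=-A_{jl}h_l(X^l)$. Therefore $|A_j\eta|\prec\sqrt n\,b^{-3/2}\sum_lM_l$. Also, directly from (2.3),
$$|A_j\eta|^2\le\|A_j\|\,\eta^TA_j\eta\le n\|A_j\|\sum_lM_l^2.$$
Together these give
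$$|A_j\eta|\prec\sqrt n\,b^{-3/2}M. \tag{4.17}$$
By (4.10), $W_j(x)^T\eta\prec rMb^2$. $\square$

**Proof of Theorem 3.3.** The covariance is $\sigma^2W_j(x)^TW_l(x')$. First let $l=j$, and let $\omega=w_Q$ for $Q=A_j^2$. By (3.3) and (4.3),
$$W_j(x)^TW_j(x')=\frac{b_j(x)^4b_j(x')^4}n\int K_{j,x}K_{j,x'}\,\omega+O_*\Big(\frac r{nb}\Big). \tag{4.18}$$
The Lipschitz constant of $\omega$ is $O_\prec(b^{-8})$. By (2.1), we may replace $\omega$ in the integral by $\sqrt{\omega(x)\omega(x')}$ within the same error.

To identify $\omega$ we vary $\lambda$. Splitting the residual in (2.3) into two parts shows that
$$y^TA_j(\lambda+s)y=\min_u\{(y-u)^TA_j(\lambda)(y-u)+|u|^2/s\}.$$
Hence $A_j(\lambda+s)=A_j(I+sA_j)^{-1}$, and
$$\omega=s^{-1}\{w_j(\cdot\,;\lambda)-w_j(\cdot\,;\lambda+s)\}+O_\prec(sb^{-12}).$$
Take $s=r^{1/2}b^4$. Passing from $\lambda$ to $\lambda+s$ changes $b$ by a bounded factor, so Proposition 4.4 applies at both values. With the second derivative bound of Theorem 3.1, it gives
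$$\omega=-\partial_\lambda b_j^{-4}+O_*(r^{1/2}b^{-8})=b_j^{-8}\{v_j+O_*(r^{1/2})\}.$$
Since $v_j\asymp1$, substitution in (4.18) proves the case $l=j$.

Now let $l\ne j$ and put $\Gamma=A_{jl}-A_l$. This matrix does not involve $X^l$. By Propositions 4.1 and 4.3, $\|\Gamma\|\prec b^{-4}$ and $\operatorname{tr}\Gamma^2\prec b^{-9}$. Applying (4.3) with $Q=\Gamma^2$ and $T=X^l$ gives $|\Gamma K_{l,x'}(X^l)|^2\prec rnb^{-9}$. Therefore $W_l(x')$ is within $O_*(r^{1/2}(nb)^{-1/2})$ of
$$u(x')=n^{-1}b_l(x')^4A_{jl}K_{l,x'}(X^l).$$
This vector does not involve $X^j$, and $|u(x')|\prec(nb)^{-1/2}$. By (4.10), $W_j(x)^Tu(x')\prec r/(nb)$. The bound extends from a grid of polynomial size to all $x'$, since $u$ has a polynomially bounded Lipschitz constant. $\square$

**Proof of Theorem 3.4.** We use three known results.

(a) Let $a_1,\dots,a_p\in\mathbb R^n$ be unit vectors whose entries are at most $\zeta$ in absolute value. On rectangles, the law of $(a_q^T\varepsilon/\sigma)_{q\le p}$ is within $C\{\zeta^2\log^7(pn)\}^{1/6}$ of the centered Gaussian law with the same covariance [Chernozhukov, Chetverikov and Kato (2017), Proposition 2.1].

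(b) Suppose that two centered Gaussian $p$-vectors have unit variances and that their covariances differ entrywise by at most $\zeta$. Then the distribution functions of their maxima differ by at most $C\zeta^{1/3}\{1\vee\log(p/\zeta)\}^{2/3}$ [Chernozhukov, Chetverikov and Kato (2015), Theorem 2].

(c) Let $\xi$ be a centered stationary Gaussian process whose covariance is $1-\nu s^2/2+o(s^2)$ near zero and decays exponentially. If $\ell\to\infty$ and $\ell\sqrt\nu\,\pi^{-1}e^{-z^2/2}\to\tau$, then $P(\max_{[0,\ell]}|\xi|\le z)\to e^{-\tau}$ [Leadbetter, Lindgren and Rootzén (1983), Chapters 8 and 11].

Let $\xi$ have covariance $\varrho=(k*k)/\int k^2$. The Fourier transform of $k$ is $(1+s^4)^{-1}$, so $\nu=\int k'^2/\int k^2=1/3$. On the $j$th copy of $[0,1]$, $j\in\mathcal J$, introduce the time $\int_0^xdt/b_j(t)$, and lay these copies end to end. The total length is $\ell\asymp|\mathcal J|/b$. Let $z$ be any positive nonrandom sequence with
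$$z^2=2\log\{\ell/(\sqrt3\pi\tau)\}+o(1). \tag{4.19}$$

Put $a_j(x)=W_j(x)/|W_j(x)|$ and $Z_j(x)=a_j(x)^T\varepsilon/\sigma$. By (4.1) and (4.8), $\|G_x-G_{x'}\|_b\le Cb^{5/2}|x-x'|$. Hence $a_j$ has Lipschitz constant $O_*(1)$ in the new time.

The maximum of $|Z_j(x)|$ is therefore within $O_*(n^{-\delta/2})$ of its maximum on a grid of mesh $n^{-\delta/2}$ in that time. To see this, pass first to a grid of mesh $n^{-2}$ by the Cauchy–Schwarz inequality, and then use Bernstein's inequality and a union bound. The same discretization applies to $\xi$, which is Gaussian and Lipschitz in mean square.

Condition on the design. By Theorem 3.2 and (a), we may replace $Z$ on the grid by a Gaussian vector with the same covariance.

There are $O(|\mathcal J|n^{\delta/2}\log^2n)$ grid points with $x$ within $b\log^2n$ of 0 or 1. A standard normal variable exceeds $z$ in absolute value with probability $O(1/\ell)$. Since $bn^{\delta/2}\log^2n\to0$, these points may be discarded for both processes.

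At the remaining points the terms $\kappa$ in the kernel are negligible. Theorem 3.3, (2.1) and the Lipschitz bound on $\log b_j$ show that the correlations there differ from those of $\xi$ by $O_*(r^{1/2})$. This includes pairs from different copies, which are separated in time by at least $c\log^2n$. Apply (b) to the vectors together with their negatives, and then (c). A change of $o(1/z)$ in $z$ preserves (4.19), so the discretization error has no effect, and
$$P\Big(\max_{j\in\mathcal J}\sup_x|Z_j(x)|\le z\Big)\to e^{-\tau}=1-\alpha. \tag{4.20}$$

It remains to account for the bias, $\hat\sigma$ and $\hat z$. By (3.4) and the hypothesis, the bias divided by $|W_j(x)|$ is $O_*(n^{-\delta/2})$.

Proposition 4.1 gives $\operatorname{tr}A^2\ge cnb^{-8}$. Since $\operatorname{var}(|A\varepsilon|^2\mid X)\le C\operatorname{tr}A^4$, we have $|A\varepsilon|^2/\operatorname{tr}A^2=\sigma^2+O_*(n^{-1/2})$. The proof of (4.17), applied to the full model, gives $|A\,E(y\mid X)|\prec\sqrt n\,b^{-3/2}M$. Hence
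$$\hat\sigma=\sigma+O_*(n^{-1/2}+Mb^{5/2}),$$
and the hypothesis implies $Mb^{5/2}\le1/(r\sqrt n)\le b^{1/2}$.

Finally, (4.11) shows that $\hat z$ satisfies (4.19) with $o_P(1)$ in place of $o(1)$. All three effects therefore move the threshold by $o_P(1/z)$. Since (4.20) holds for every sequence satisfying (4.19), the theorem follows. $\square$

## 5. Concluding remarks

For $\lambda>0$, (4.14) and Proposition 4.4 show that one minus the leverage of observation $i$ is close to $\lambda/D(X_i)$, on average over $i$. So (1.2) is Silverman's rule with each observation discounted by its leverage.

Proposition 4.3 uses only that $B$ is nonnegative definite, annihilates constants, is determined by the other covariates and obeys the bounds of Proposition 4.1. It therefore also describes a spline term fitted alongside other quadratically penalized terms, provided those conditions and the conditions on the conditional density hold.

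Some questions are left open. Formula (3.4) bounds the interior bias but does not expand it; for dependent covariates such an expansion would involve the other components. We have also not treated a smoothing parameter chosen from the data, or conditional densities that approach zero.
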